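\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Be}{\mathrm{Beta}}
\allowdisplaybreaks

\begin{document}
\title{The exact efficiency of importance sampling for copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how efficient variance-minimizing exponential tilting is for copula models. Cheng, Fuh and Pang showed that the optimal tilt is unique, and proved its efficiency for three bivariate models with equal thresholds. We find the optimal second moment, up to factors depending only on the dimension, in two general settings: log-concave inputs with convex events, and the conditional inverse method with an arbitrary copula and event. The three bivariate theorems are extended to all dimensions and all thresholds. For Gaussian copulas the order obtained is exact, and for Archimedean copulas we give a necessary and sufficient condition for bounded relative error. The conditional inverse method turns out not to be logarithmically efficient for positively correlated bivariate Gaussian copulas. We therefore give an importance sampler with bounded relative error for every monotone copula model. With $d\ge2$ inputs and $L=\ln(1/u)$, it estimates a small probability $u$ to fixed relative accuracy from $O((L/\ln L)^{d-1})$ evaluations of the event. A matching lower bound shows that its cost has the optimal order in both the rarity and the accuracy.
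\end{abstract}

\textbf{MSC2020 subject classifications}: 65C05, 62H05.

\section{Introduction}

Risk calculations often come down to a probability $u=P(\bm X\in A)$, where $\bm X=(X_1,\ldots,X_d)'$ has continuous margins $F_1,\ldots,F_d$ and
\[
P(X_1\le x_1,\ldots,X_d\le x_d)=C(F_1(x_1),\ldots,F_d(x_d))
\]
for a copula $C$. The leading example is the upper corner event $\{\bm X>a\}$, where inequalities between vectors are read coordinatewise. Background can be found in McNeil et al.\ \cite{MFE}.

Crude Monte Carlo needs a sample size of order $1/u$, and importance sampling is the usual remedy. If $\hat u$ is an unbiased average of $n$ independent replications, we measure its quality by the relative second moment $R=1+n\Var(\hat u)/u^2$. The estimator has \emph{bounded relative error} if $R$ stays bounded as $u\to0$, and it is \emph{logarithmically efficient} if $R=u^{-o(1)}$, cf.\ Asmussen and Glynn \cite{AG}.

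Samplers with bounded relative error have been designed for particular families. See Glasserman et al.\ \cite{GHS} for quadratic forms of $t$ vectors, and Botev \cite{Bo} and Nagaraj et al.\ \cite{NXPG} for Gaussian tails. Arbenz et al.\ \cite{ACH} give sufficient conditions for a sampler that applies to general copulas. Other broadly applicable methods come with logarithmic efficiency, cf.\ Sadowsky and Bucklew \cite{SB}, Juneja and Shahabuddin \cite{JS}, and Deo and Murthy \cite{DM}. For Gaussian inputs and events with smooth boundary, Li et al.\ \cite{LRSS} find the asymptotic variance of the large deviation tilt, and they and Wang et al.\ \cite{WKT} construct better non-Gaussian proposals.

Our starting point is the work of Cheng, Fuh and Pang \cite{CFP}. They combine the transform likelihood ratio (TLR) method of Kroese and Rubinstein \cite{KR} with the exponential tilt of least variance. Their Theorem~1 says that, under a domination condition, this tilt is unique if it exists. Their Theorems~2--4 treat the event $\{X_1>p,X_2>p\}$. They give logarithmic efficiency for two independent normals, and bounded relative error for the standard bivariate $t$ law with $\nu>2$ and for the bivariate Clayton copula. Their general algorithm, the conditional inverse method, has the smallest variance in their experiments, but no efficiency theorem is given for it.

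We improve on these results in four respects. First, we find the value of the optimum, within a factor $4^d$, for log-concave inputs and convex events (Theorem~\ref{T1}). Second, we find its order for the conditional inverse method with no assumption on the copula or the event (Theorem~\ref{T2}). This shows that the method has bounded relative error for $t$ copulas and the standard Archimedean copulas, but loses a power of $u$ for many Gaussian copulas and for the three-dimensional vine simulated in \cite{CFP}. Third, we replace Theorems~2--4 of \cite{CFP} by non-asymptotic results for the same estimators, in every dimension and for all thresholds (Theorems~\ref{T3}--\ref{T5}). Fourth, we obtain bounded relative error on the nonparametric class of monotone copula models, and we determine the optimal order of the cost on this class (Theorems~\ref{T6} and~\ref{T7}).

Section~\ref{S2} studies the optimal tilt in general. Section~\ref{S3} treats the four algorithms of \cite{CFP}, Section~\ref{S4} treats monotone models and vines, and Section~\ref{S5} concludes. The proofs are collected in two appendices.

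\section{Importance Sampling with the Optimal Tilt}\label{S2}

The TLR method writes $\bm X=g(\bm V)$ for a more tractable vector $\bm V$. Put $B=g^{-1}(A)$, and assume throughout that $u=P(\bm V\in B)>0$. Let $\psi(\theta)=\ln E[e^{\theta'\bm V}]$, and define $\dd Q_\theta=e^{\theta'\bm V-\psi(\theta)}\dd P$ when $\psi(\theta)<\infty$. One replication under $Q_\theta$ has second moment
\[
G(\theta)=e^{\psi(\theta)}E\big[1\{\bm V\in B\}e^{-\theta'\bm V}\big]\in(0,\infty].
\]
We write $\theta_o$ for the minimizer of $G$, and $R_o=G(\theta_o)/u^2$. Finally, let
\[
\psi^*(x)=\sup_\theta\{\theta'x-\psi(\theta)\},\qquad I=\inf_{x\in B}\psi^*(x).
\]

\begin{thm}\label{T1}
{\rm(1)} $G$ has exactly one minimizer if and only if there is no $\xi\ne0$ such that $\xi'\bm V$ equals its essential supremum almost surely on $\{\bm V\in B\}$. In particular, $\theta_o$ exists and is unique whenever $\bm V$ has a density.

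{\rm(2)} If $\bm V$ has a log-concave density on $\mathbb R^d$ and $B$ is convex, then
\begin{equation}\label{value}
4^{-d}\,\frac{e^{-I}}{u}\le R_o\le\frac{e^{-I}}{u}.
\end{equation}
\end{thm}

The proof of Theorem~\ref{T1} is in Appendix~1.

\begin{rmk}\rm
Part (1) removes the domination and existence hypotheses from the uniqueness statement in \cite[Theorem~1]{CFP}. It follows from a familiar convexity argument, cf.\ Lemaire and Pag\`es \cite{LP}. The upper bound in (\ref{value}) is the classical bound for the large deviation tilt, cf.\ \cite{SB}. The new part is the lower bound. It shows that, in fixed dimension, \emph{the optimal tilt has bounded relative error if and only if the Chernoff bound $u\le e^{-I}$ is sharp up to a constant}. An exponential factor in (\ref{value}) is unavoidable: for independent standard normals and $B=(p,\infty)^d$, we have $G(p,\ldots,p)\sim2^{-d}ue^{-I}$ as $p\to\infty$.
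\end{rmk}

\section{Importance Sampling for Copula Models}\label{S3}

The results of this section and the next are proved in Appendix~2.

\subsection{Importance Sampling for General Copulas}

In the conditional inverse method, $\bm V$ is uniform on $(0,1)^d$, and $X_j$ is the $V_j$-quantile of the law of $X_j$ given $X_1,\ldots,X_{j-1}$. The set $B$ need not be convex. Let $b_i$ be the smallest $b\in(0,1]$ such that
\[
\min\Big\{E\big[e^{V_i/b}\mid\bm V\in B\big],\;E\big[e^{(1-V_i)/b}\mid\bm V\in B\big]\Big\}\le e .
\]
This is an exponential Orlicz norm. It measures how closely the event confines $V_i$ to one end of $(0,1)$.

\begin{thm}\label{T2}
For every copula and every event of positive probability, the conditional inverse method satisfies
\[
(2d)^{-d}\,\frac{b_1\cdots b_d}{u}\le R_o\le e\,d^d\,\frac{b_1\cdots b_d}{u}.
\]
Hence it has bounded relative error if and only if $b_1\cdots b_d=O(u)$, and it is logarithmically efficient if and only if $b_1\cdots b_d=u^{1-o(1)}$.
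\end{thm}

Two immediate consequences of the definition make the theorem easy to apply:
\begin{align}
&\text{if $1-V_i\le s$ on $B$, then } b_i\le s;\label{bup}\\
&\text{if $P(\bm V\in B,\ s\le V_i\le1-s)\ge e^{-t}$, then } b_i\ge s/(1+t).\label{blow}
\end{align}
By (\ref{blow}), a part of the event whose probability is only a high power of $u$ can decide the variance. By (\ref{bup}), we obtain the following positive result. The \emph{frailty} of an Archimedean copula with generator $\zeta$ is a random variable $W>0$ with $\zeta^{-1}(t)=E[e^{-tW}]$.

\begin{cor}\label{C1}
In every dimension, the conditional inverse method has $R_o$ bounded over all upper corner events in each of the following cases.

{\rm(1)} $P(F_i(X_i)>1-s\text{ for all }i)\ge\lambda s$ for some $\lambda>0$ and all $s\in(0,1)$, and the coordinate with the smallest exceedance probability is generated first. The inequality holds for all $t$ copulas, and for Gumbel and Joe copulas with parameter greater than $1$.

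{\rm(2)} The copula is Archimedean with a frailty satisfying $E[W^d]<\infty$. This covers Clayton, Frank and Ali--Mikhail--Haq copulas with positive parameter.
\end{cor}

\subsection{Importance Sampling for Elliptical Copulas}

Let $\Sigma$ be a nonsingular correlation matrix and $K=\Sigma^{-1}$. For a Gaussian copula, an upper corner event becomes $\{\bm V>a\}$ with $\bm V\sim\mathrm{MN}(0,\Sigma)$, and $I=\frac12\min_{x\ge a}x'Kx$. Ordinary tilting shifts the mean of $\bm V$. The sufficient exponential tilting in \cite[Theorem~2]{CFP} also changes the covariance. Let $R_s$ be the infimum of $R$ over all nondegenerate normal sampling laws.

\begin{thm}\label{T3}
For all $d$, $\Sigma$ and $a\in\mathbb R^d$,
\[
\Big(\frac{\det K}{8^d\,K_{11}\cdots K_{dd}}\Big)^{1/2}\frac{e^{-I}}u\le R_s\le R_o\le\frac{e^{-I}}u .
\]
Both $R_s$ and $R_o$ lie between $c\,[\ln(e/u)]^{1/2}$ and $C[\ln(e/u)]^{d/2}$, where $c,C>0$ depend only on $\Sigma$. Thus, along any sequence of upper corners with $u\to0$, both methods are logarithmically efficient and neither has bounded relative error.
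\end{thm}

In the case treated in \cite{CFP}, $e^{-I}/u\sim2\pi p^2$, so the exact order is $p^2$. The theorem also confirms the expectation expressed there that changing the covariance gains little. The conditional inverse method can behave much worse.

\begin{proposition}\label{P1}
Let $\bm X\sim\mathrm{MN}(0,\Sigma)$, let $\Gamma$ be the inverse of the lower triangular Cholesky factor of $\Sigma$, and let $J$ index the rows of $\Gamma$ that have no negative entry. For fixed $a\in(0,\infty)^d$ and the events $\{\bm X>pa\}$, the conditional inverse method has
\[
R_o=u^{-\gamma+o(1)}\quad(p\to\infty),\qquad\gamma=1-\frac{\sum_{i\in J}(\Gamma a)_i^2}{\min_{x\ge a}x'Kx}.
\]
If the thresholds are equal and all correlations equal $\rho\in(0,1)$, then $\gamma=(1-\rho)(1-1/d)$.
\end{proposition}

For large $d$ and small positive $\rho$, this exponent is close to the value $1$ of crude Monte Carlo.

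For a $t$ copula, an upper corner event becomes $\{\bm T>a\}$, where $\bm T=\bm Z/\sqrt{Y/\nu}$, and $\bm Z\sim\mathrm{MN}(0,\Sigma)$ and $Y\sim\chi^2_\nu$ are independent. The algorithm of \cite{CFP}, which uses a device from \cite{GHS}, tilts $\bm V=\sqrt{Y/\nu}\,\bm Z-(Y/\nu)a$. The event is then $\{\bm V>0\}$.

\begin{thm}\label{T4}
For all $d$, $\Sigma$, $\nu>0$ and $a\in\mathbb R^d$, this algorithm satisfies
\[
R_o\le\frac{\Be(d/2,\nu/2)}{2\,P(\bm Z>0)\,\Be(d,\nu)},
\]
where $\Be$ denotes the beta function.
\end{thm}

This contains \cite[Theorem~3]{CFP}. It also proves the extension to comparable thresholds suggested there, and shows that comparability is not needed.

\subsection{Importance Sampling for Archimedean Copulas}

Let the frailty $W$ be nondegenerate. The Marshall--Olkin algorithm of \cite{CFP} tilts $(W,V_1,\ldots,V_d)'$, where the $V_i$ are independent uniforms, independent of $W$. With $c_i=\zeta(F_i(a_i))$, the event $\{\bm X>a\}$ becomes $\{V_i>e^{-c_iW}\text{ for all }i\}$.

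\begin{thm}\label{T5}
For every $d$, the following statements are equivalent:

{\rm(1)} $R_o$ is bounded over all upper corner events;

{\rm(2)} $R_o$ stays bounded when $c_1=\cdots=c_d\to0$;

{\rm(3)} $E[e^{\beta W}]<\infty$ for some $\beta>0$.

\noindent Under {\rm(3)}, we have $R_o\le e^d\,E[e^{\beta W}]\big/\big(E[\min(1,\beta W/d)^d]\big)^2$.
\end{thm}

So \cite[Theorem~4]{CFP} extends to all dimensions and thresholds, and to the Frank and Ali--Mikhail--Haq copulas. It does not extend to the Gumbel and Joe copulas, for which Corollary~\ref{C1} supplies an efficient method.

\section{Importance Sampling for More General Copulas}\label{S4}

\subsection{Importance Sampling for Monotone Copula Models}

Proposition~\ref{P1} shows that a single tilt of the uniform inputs can fail under positive dependence. We now give a sampler with a guarantee on a nonparametric class. Call the model \emph{monotone} if $\bm V$ is uniform on $(0,1)^d$ and $1\{g(v)\in A\}$ is nondecreasing in each $v_i$. Here $d\ge2$ is the number of inputs.

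Every increasing event, such as an upper corner or $\{\sum_iX_i>p\}$, gives a monotone model when $g$ is nondecreasing. This is so for the conditional inverse map of any copula that is \emph{conditionally increasing in sequence} (CIS), meaning that each $X_j$ is stochastically increasing in $(X_1,\ldots,X_{j-1})$. It is also so for Gaussian copulas with a nonnegative Cholesky factor, for canonical vines with stochastically increasing pair copulas, and for the Marshall--Olkin map with any frailty. Positive upper corners of the standard $t$ law are monotone in $(\bm Z,-Y)$. Thus the class contains the three cases proved in \cite{CFP}.

Replace $v_i$ by $1-v_i$, so that $B$ is a decreasing set, and write $|\cdot|$ for volume. The algorithm has a parameter $\eta>0$ and needs no prior knowledge of $u$.

\begin{center}\textbf{Importance Sampling on a Geometric Grid}\end{center}
\begin{enumerate}
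\item Scale: find the least $\tau\in\{1,2,4,\ldots\}$ with $(e^{-\tau},\ldots,e^{-\tau})\in B$, and put $\ell=1+d\tau$.
\item Grid: put $h=d^{-1}\ln(1+\eta)$, $m=\lceil\ell/h\rceil$ and $t_k=(e^{kh}-1)/(e^{mh}-1)$ for $0\le k\le m$. Determine which of the interior grid points $\{t_1,\ldots,t_{m-1}\}^d$ lie in $B$.
\item Change of measure: call a cell of the grid \emph{inside} if its upper corner is an interior grid point in $B$, and \emph{outside} if its lower corner is an interior grid point not in $B$. Let $B_0$ be the union of the inside cells, and $D$ the union of the cells that are neither inside nor outside.
\item Draw $\bm V_1,\ldots,\bm V_n$ independently and uniformly from $D$, and return
\[
\hat u=|B_0|+\frac{|D|}n\sum_{k=1}^n1\{\bm V_k\in B\}.
\]
\end{enumerate}

We measure cost by the number of evaluations of $1\{g(v)\in A\}$, \emph{including those in Steps 1 and 2}. Define
\[
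N(\varepsilon,L)=\left(\frac{L}{\ln\big(1+(\varepsilon^2L^{d-1})^{1/(d+1)}\big)}\right)^{d-1},\qquad0<\varepsilon\le\tfrac12,\quad L\ge1 .
\]

\begin{thm}\label{T6}
For every monotone model, $\hat u$ is unbiased and $R\le1+\eta^2$. If after Step~1 we choose $\eta=(\varepsilon^2\ell^{d-1})^{1/(d+1)}$ and $n=\lceil\eta^2/\varepsilon^2\rceil$, then $\Var(\hat u)\le\varepsilon^2u^2$, and the cost is at most $C_dN(\varepsilon,L)$ whenever $u\ge e^{-L}$. The constant $C_d$ depends only on $d$.
\end{thm}

This order is optimal, even for corner events with equal and known thresholds.

\begin{thm}\label{T7}
There are $c_d,L_d>0$ with the following property. Let $L\ge L_d$, $0<\varepsilon\le\frac12$ and $A=(1-e^{-L/d},1)^d$. Consider a randomized adaptive algorithm, possibly biased, that learns about a copula only by evaluating $1\{g(v)\in A\}$, where $g$ is the conditional inverse map with uniform margins. Suppose that $E(\hat u-u)^2\le\varepsilon^2u^2$ for every CIS copula with $u\ge e^{-L}$. Then the expected cost is at least $c_dN(\varepsilon,L)$ for one of these copulas.
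\end{thm}

\begin{rmk}\rm
For fixed $\varepsilon$ the optimal cost has order $(L/\ln L)^{d-1}$. The same order suffices for the vanishing relative error $\varepsilon=L^{-s}$ when $0<s<(d-1)/2$. For comparison, hazard rate twisting \cite{JS} with $L=\ln(1/u)\ge1$ samples from the density $\prod_iL^{-1}v_i^{1/L-1}$. Since $\prod_iv_i\le u$ on $B$, it guarantees $R\le eL^d$, and hence cost $O(\varepsilon^{-2}L^d)$.

Enclosing a monotone event between two staircases and sampling the gap is a known idea in reliability, cf.\ Bousquet \cite{Bou}. For fixed $L$, our rate $\varepsilon^{-2(d-1)/(d+1)}$ agrees with the rate of Papageorgiou \cite{Pa} for integrating monotone functions of $d-1$ variables. Our lower bound uses the standard technique of random disjoint perturbations. The contribution here is the sharp joint dependence on $u$ and $\varepsilon$.
\end{rmk}

\subsection{Importance Sampling for an R-Vine Copula}

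Consider the three-dimensional vine in \cite[Section~4.2]{CFP}. There $C_{1,2}$ is Gaussian with $\rho=1/2$, $C_{1,3}$ is $t$ with $\nu=5$ and $\rho=1/2$, $C_{2,3;1}$ is Clayton with $\delta=3$, and the margins are uniform.

\begin{proposition}\label{P2}
For the events $\{\min_iX_i>\Phi(p)\}$ with $p\to\infty$, the conditional inverse method has $R_o=u^{-1/4+o(1)}$. In contrast, $R$ stays bounded under the following sampling law. Build $B_0\cup D$ with fixed $\eta$ for the monotone event $\{\min(X_1,X_2)>\Phi(p)\}$, draw $(1-V_1,1-V_2)$ uniformly from this set, and leave $V_3$ uniform.
\end{proposition}

The factor $u^{-1/4}$ is below $5$ for the probabilities tabulated in \cite{CFP}, so the result is compatible with the good performance observed there.

\section{Conclusions}\label{S5}

We have found the order of the optimal second moment for log-concave inputs with convex events, and for the conditional inverse method in general. The efficiency theorems of \cite{CFP} now hold in all dimensions and for all thresholds, with matching negative results in the Gaussian and Archimedean cases. For monotone models, the tradeoff between speed and accuracy raised at the end of \cite{CFP} is determined up to constants. These constants grow quickly with $d$, and we report no simulations. Theorem~\ref{T7} concerns methods that only evaluate the event, so it leaves room for faster methods that exploit a parametric formula, such as that of \cite{Bo}.

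\section*{Appendix 1: Proof of Theorem \ref{T1}}

(1) Let $\bm V^*$ be independent of $\bm V$, with the law of $\bm V$ given $\bm V\in B$. Then $G(\theta)=uE[e^{\theta'\Delta}]$, where $\Delta=\bm V-\bm V^*$. The stated condition says exactly that $P(\xi'\Delta>0)>0$ for all $\xi\ne0$. If it fails for some $\xi$, then $G(\theta+\xi)\le G(\theta)$ for all $\theta$, so there cannot be exactly one minimizer.

Suppose that it holds. Then $G$ is strictly convex where it is finite, $G(0)=u$, and $G$ is lower semicontinuous by Fatou's lemma. If $\|\theta_k\|\to\infty$, pass to a subsequence along which $\theta_k/\|\theta_k\|\to\xi$. Fatou's lemma on $\{\xi'\Delta>0\}$ gives $G(\theta_k)\to\infty$. Hence there is exactly one minimizer. If $\bm V$ has a density, then $\xi'\bm V$ has no atom, and the condition holds.

(2) Let $f$ be the density and $\mathcal K$ the interior of its support. The set $\{\psi<\infty\}$ is open, because every tilted density is log-concave and so has exponential moments near $0$. For $x\in\mathcal K$, the argument above with $\Delta=\bm V-x$ shows that $\psi(\theta)-\theta'x$ attains its minimum at some $\theta_x$. Thus $\psi^*(x)<\infty$, and $Q_{\theta_x}$ has mean $x$. Since $u>0$, the set $\mathcal K\cap\mathrm{int}\,B$ is nonempty.

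We use Fenchel's duality theorem \cite[Theorem~31.1]{Ro}: if $\varphi$ is proper and convex and the interior of its domain meets the interior of a convex set $B$, then $\inf_B\varphi=\sup_\theta\{\inf_{v\in B}\theta'v-\varphi^*(\theta)\}$. Taking $\varphi=\psi^*$, whose conjugate is $\psi$, gives
\[
G(\theta_o)\le u\inf_\theta\sup_{v\in B}e^{\psi(\theta)-\theta'v}=ue^{-I}.
\]

For the lower bound we use a midpoint substitution of the kind familiar from Rogers--Shephard type inequalities. Fix $x\in\mathcal K\cap\mathrm{int}\,B$ and any $\theta$. Let $\bm S\sim Q_{\theta_x}$ and $y=E\bm V^*$. Both $\bm S$ and $\bm V^*$ have log-concave densities, hence finite means and entropies. So $E\ln f(\bm S)$ and $E\ln f(\bm V^*)$ are finite, and concavity gives
\begin{equation}\label{jen}
\ln f(x)\ge E\ln f(\bm S),\qquad\ln f(y)\ge E\ln f(\bm V^*).
\end{equation}
Substitute $v=(s+y)/2$ in $e^{\psi(\theta)}=\int f(v)e^{\theta'v}\dd v$, and use $f(v)\ge\sqrt{f(s)f(y)}$. This gives
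\[
e^{\psi(\theta)}\ge2^{-d}E\Big[\sqrt{f(y)/f(\bm S)}\;e^{\theta'(\bm S+y)/2-\theta_x'\bm S+\psi(\theta_x)}\Big].
\]
Since $(B+x)/2\subset B$, the substitution $v=(s+x)/2$ likewise gives
\[
\int_Bf(v)e^{-\theta'v}\dd v\ge2^{-d}u\,E\Big[\sqrt{f(x)/f(\bm V^*)}\;e^{-\theta'(\bm V^*+x)/2}\Big].
\]
Take logarithms, apply Jensen's inequality to both expectations, and add. The terms $\pm\theta'(x+y)/2$ cancel, and the terms involving $f$ have a nonnegative sum by (\ref{jen}). Hence $G(\theta)\ge4^{-d}ue^{-\psi^*(x)}$.

Finally, let $x_1\in B$ satisfy $\psi^*(x_1)<\infty$. Then $x_1$ lies in the closure of $\mathcal K$. The open segment from $x_1$ to a point of $\mathcal K\cap\mathrm{int}\,B$ lies in that set. By convexity of $\psi^*$, its infimum over $\mathcal K\cap\mathrm{int}\,B$ is therefore $I$. \hfill$\Box$

\section*{Appendix 2: Proofs of Theorems \ref{T2}--\ref{T7}, Corollary \ref{C1}, and Propositions \ref{P1}--\ref{P2}}

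\noindent{\bf Proof of Theorem \ref{T2}}~~
Put $\tau_i=|\theta_i|$. Let $D_i=1-V_i$ if $\theta_i\ge0$, and $D_i=V_i$ otherwise. Then
\begin{equation}\label{LR}
\frac{\dd P}{\dd Q_\theta}=\prod_{i=1}^d\kappa(\tau_i)e^{\tau_iD_i},\qquad\frac1{1+\tau}\le\kappa(\tau):=\frac{1-e^{-\tau}}\tau\le\frac1\tau ,
\end{equation}
with $\kappa(0)=1$. Choose $\tau_i=1/(db_i)$, and choose the signs so that $E[e^{D_i/b_i}\mid\bm V\in B]\le e$. H\"older's inequality gives $G(\theta)\le eu\prod_i(db_i)$.

Now let $\theta$ be arbitrary and $k=\max(1,\tau_1b_1,\ldots,\tau_db_d)$. Then $\kappa(\tau_i)\ge b_i/(2k)$. By minimality of $b_i$ and continuity, $E[e^{D_i/b_i}\mid\bm V\in B]\ge e$ for either sign. If $k=\tau_jb_j>1$, Jensen's inequality gives $E[e^{\tau_jD_j}\mid\bm V\in B]\ge e^k$. In all cases, $E[e^{\sum_i\tau_iD_i}\mid\bm V\in B]\ge e^{k-1}$. Therefore
\[
G(\theta)\ge u\,b_1\cdots b_d\,\frac{e^{k-1}}{(2k)^d}.
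\]
The last fraction is smallest at $k=d$, where it is at least $(2d)^{-d}$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{C1}}~~
(1) Let $s=P(X_1>a_1)$. Then $b_1\le s$ by (\ref{bup}), the other $b_i$ are at most $1$, and $u\ge\lambda s$. Theorem~\ref{T2} applies. It suffices to check the hypothesis for small $s$. For $t$ copulas, (\ref{tlow}) below gives $P(\min_iT_i>p)\ge cp^{-\nu}$ for $p\ge1$, and $P(T_1>p)\asymp p^{-\nu}$. The Gumbel and Joe copulas with parameter $\delta>1$ have positive stable and Sibuya frailties. With $t=\zeta(s)$, they satisfy $P(W>1/t)\asymp t^{1/\delta}\asymp s$. The corner probability is $E[(1-e^{-tW})^d]\ge2^{-d}P(W>1/t)$.

(2) Given $W$, the variables $\zeta(F_i(X_i))$ are independent exponentials with rate $W$. Given the first $j-1$ of them, with sum $s$, the law of $W$ is reweighted by $w^{j-1}e^{-sw}$. The mean of this law decreases in $s$. Hence, with $c_j=\zeta(F_j(a_j))$,
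\[
P(X_j>a_j\mid X_1,\ldots,X_{j-1})\le c_j\,E[W^j]/E[W^{j-1}].
\]
On $B$, the left side bounds $1-V_j$. So $b_j\le C\min(1,c_j)$ by (\ref{bup}). By concavity,
\[
u=E\prod_j(1-e^{-c_jW})\ge E[(1-e^{-W})^d]\prod_j\min(1,c_j),
\]
and Theorem~\ref{T2} applies again. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{T3}}~~
The upper bound follows from Theorem~\ref{T1}. Let $f$ be the density of $\bm V$, and let $x_*$ minimize $x'Kx$ over $x\ge a$. Let $q$ be a normal density with precision matrix $M$ such that $\int_Bf^2/q<\infty$. Then $M_{ii}\le2K_{ii}$, since otherwise the integral over $v_i\in(a_i,\infty)$ diverges for all values of the other coordinates. By Hadamard's inequality, $\sup q\le(2\pi)^{-d/2}\prod_i(2K_{ii})^{1/2}$. Also $(B+x_*)/2\subset B$, so
\[
\int_Bf^2\ge2^{-d}\int_Bf\Big(\frac{s+x_*}2\Big)^2\dd s\ge2^{-d}f(x_*)u=2^{-d}(2\pi)^{-d/2}(\det K)^{1/2}e^{-I}u .
\]
Dividing by $u^2\sup q$ gives the lower bound for $R_s$.

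On the cube $x_*+(0,(1+I)^{-1/2})^d\subset B$ we have $f\ge ce^{-I}$, so $u\ge c(1+I)^{-d/2}e^{-I}$. Together with $u\le e^{-I}$, this gives $1+I\asymp\ln(e/u)$ and the upper bound $C[\ln(e/u)]^{d/2}$. If $I>0$, then $B$ lies in the half-space $\{v:x_*'Kv\ge2I\}$. Hence $u\le1-\Phi(\sqrt{2I})\le e^{-I}/\sqrt{4\pi I}$. Since also $R_s\ge1$, the bound $R_s\ge c[\ln(e/u)]^{1/2}$ follows. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{P1}}~~
Here $V_i=\Phi(Z_i)$ with $\bm Z=\Gamma\bm X$. For fixed $x\ge a$ and $p\ge1$, the event $\{\bm X\in px+(0,1)^d\}$ lies in the corner and has probability at least $e^{-Cp^2}$. On it, $|Z_i-p(\Gamma x)_i|\le C$.

Let $i\in J$. Then $Z_i>p(\Gamma a)_i>0$ on the whole corner. Applying (\ref{bup}), and (\ref{blow}) with $x=a$, gives $\ln b_i\sim-p^2(\Gamma a)_i^2/2$. Now let $i\notin J$. Row $i$ has entries of both signs, so $(\Gamma x)_i=0$ for some $x\ge a$. Then (\ref{blow}) gives $cp^{-2}\le b_i\le1$. By the preceding proof, $\ln u\sim-\frac12p^2\min_{x\ge a}x'Kx$. Theorem~\ref{T2} now gives the exponent $\gamma$.

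In the equicorrelated case, the regression coefficients of $X_i$ on its predecessors all equal $\rho/(1+(i-2)\rho)>0$. Thus $J=\{1\}$. For $a=(1,\ldots,1)'$ we have $Ka>0$, so the minimum is attained at $a$ and equals $d/(1+(d-1)\rho)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{T4}}~~
Conditioning on $Y$ gives $e^{\psi(\theta)}=[1+(2\theta'a-\theta'\Sigma\theta)/\nu]^{-\nu/2}$ when the bracket is positive. Write $\|x\|^2=x'Kx$, let $x_*$ minimize $\|x\|$ over $x\ge a$, and put $b=(\nu+\|x_*\|^2)^{1/2}$. The optimality conditions show that $\theta=Kx_*$ satisfies $\theta\ge0$ and $\theta'a=\theta'\Sigma\theta=\|x_*\|^2$. Therefore
\[
G(\theta_o)\le G(\theta)\le ue^{\psi(\theta)}=u\,\nu^{\nu/2}b^{-\nu}.
\]
Next, $u\ge P(\bm T>x_*)$, and $\nu+\|x_*+y\|^2\le(b+\|y\|)^2$. Integrate the $t$ density at $x_*+y$ over $y>0$, using polar coordinates for $\|\cdot\|$. The orthant contains a fraction $P(\bm Z>0)$ of all directions, so
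\begin{equation}\label{tlow}
u\ge\frac{2P(\bm Z>0)\,\nu^{\nu/2}}{\Be(d/2,\nu/2)}\int_0^\infty\frac{r^{d-1}\,\dd r}{(b+r)^{\nu+d}}
=\frac{2P(\bm Z>0)\,\Be(d,\nu)}{\Be(d/2,\nu/2)}\,\nu^{\nu/2}b^{-\nu}.
\end{equation}
The two displays prove the theorem. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{T5}}~~
The uniforms have a density, and the law of $W$ given the event is equivalent to its unconditional law. So Theorem~\ref{T1}(1) shows that $\theta_o$ exists. Put $s_i=1-e^{-c_iW}$, so that $u=E\prod_is_i$. Clearly (1) implies (2).

Assume (3), and put $q_i=1-e^{-c_id/\beta}$. By concavity and monotonicity in $W$,
\[
q_i\min(1,\beta W/d)\le s_i\le q_i(1+\beta W/d).
\]
Leave $W$ untilted and take $\theta_i=1/q_i$. Integrating (\ref{LR}) over the $V_i$ gives
\[
G(\theta)\le E\prod_iq_i^2e^{s_i/q_i}\le e^dE[e^{\beta W}]\prod_iq_i^2 .
\]
Since $u\ge E[\min(1,\beta W/d)^d]\prod_iq_i$, the stated bound and (1) follow.

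Now assume (2), say $R_o\le C$ when all $c_i$ equal a small $c$, and write $s=1-e^{-cW}$. Suppose that (3) fails. The $W$-component $\theta_W$ of $\theta_o$ cannot be positive, since then $\psi(\theta_o)=\infty$. It cannot be negative, since then $G(\theta_o)$ would be at least a positive multiple of $E[s^de^{|\theta_W|W}]=\infty$. So $\theta_W=0$, and $W$ has the same law under $Q_{\theta_o}$ as under $P$.

Given $W$, one replication has mean $s^d$. Hence $E[s^{2d}]\le G(\theta_o)\le Cu^2$. The Paley--Zygmund inequality gives $P(s^d>u/2)\ge1/(4C)$. Fix $w_1$ with $P(W>w_1)<1/(4C)$. Since $s\le cW$, it follows that $u\le2(cw_1)^d$.

Let $\tau$ be the largest absolute value of a component of $\theta_o$. By (\ref{LR}), $u(1+\tau)^{-d}\le G(\theta_o)\le Cu^2$. Thus $1+\tau\ge\gamma_0/c$ for a constant $\gamma_0>0$. The set $\{W>1/c,\ \frac12<V_i<\frac34\text{ for all }i\}$ is contained in the event. On this set the likelihood ratio is at least $\prod_ie^{\tau_i/4}/(1+\tau_i)\ge8^{-d}e^{\tau/8}$. Therefore
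\[
1\ge G(0)\ge G(\theta_o)\ge32^{-d}e^{\tau/8}P(W>1/c).
\]
This holds for all small $c$, so $P(W>w)=O(e^{-\gamma_0w/8})$. Then (3) holds, a contradiction. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{T6}}~~
Step 1 terminates because $B$ is nonempty and decreasing. It gives $u\ge e^{-d\tau}=e^{1-\ell}$. Up to null sets, $B_0\subset B\subset B_0\cup D$. So $\hat u$ is unbiased and $\Var(\hat u)\le|D|^2/(4n)$.

Index the cells by $k\in\{0,\ldots,m-1\}^d$, and group them into maximal chains $k,\ k+(1,\ldots,1),\ldots$. Consecutive cells of a chain share an interior grid point, and membership of these points in $B$ is monotone along the chain. Each chain therefore consists of some inside cells, then exactly one cell of $D$, then some outside cells.

Since $t_{j+1}-t_j=e^{jh}t_1$, the volumes along a chain grow by the factor $e^{dh}=1+\eta$. By telescoping, the volume of the chain's cell in $D$ equals the volume of its first cell plus $\eta$ times the total volume of its inside cells. All first cells lie in $\{\min_iv_i\le t_1\}$, and
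\[
dt_1\le\frac{e^{dh}-1}{e^\ell-1}\le\eta e^{1-\ell}\le\eta u .
\]
Summing over the chains gives
\begin{equation}\label{gap}
|D|\le dt_1+\eta|B_0|\le2\eta u .
\end{equation}
Hence $n\Var(\hat u)\le\eta^2u^2$, which proves both variance claims.

We turn to the cost. If $\tau>1$, the point $(e^{-\tau/2},\ldots,e^{-\tau/2})$ is not in $B$, so $u\le de^{-\tau/2}$. In all cases $\tau\le2dL$, and $\ell\le3d^2L$. In Step 2, fix all coordinates but two. In the remaining square array, start at the point with the largest first and smallest second coordinate. Each evaluation settles a whole remaining row or column, so $2m$ evaluations suffice. The total cost is thus at most
\[
1+\log_2\tau+2m^{d-1}+n .
\]
For the stated choice we have $\eta\le\ell$. Therefore $m\le(d+1)\ell/\ln(1+\eta)$, and $1+\log_2\tau\le C\ell/\ln(1+\ell)\le CN(\varepsilon,\ell)$. Moreover, $\eta^2/\varepsilon^2=(\ell/\eta)^{d-1}\le N(\varepsilon,\ell)$. So the cost is at most $C_dN(\varepsilon,\ell)$.

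Finally, $N(\varepsilon,\ell)$ increases with $\ell$, since both $\ell/\eta$ and $\eta/\ln(1+\eta)$ do. Its definition also gives
\begin{equation}\label{scale}
N(\varepsilon,kL)\le k^{d-1}N(\varepsilon,L)\qquad(k\ge1).
\end{equation}
Taking $k=3d^2$ finishes the proof. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{T7}}~~
We reflect both $\bm V$ and $\bm X$ by $t\mapsto1-t$, which preserves the CIS property. With $\lambda=L/d$ and $\alpha=e^{-\lambda}$, the event becomes $\{X_i<\alpha\text{ for all }i\}$. Put
\[
\eta=(\varepsilon^2\lambda^{d-1})^{1/(d+1)},\qquad h=\ln(1+\eta),\qquad H=kh,
\]
where $k\ge(d+1)^2$ depends only on $d$ and is fixed below. Take $L_d$ so large that $\lambda\ge1$ and $k\ln(1+\lambda)\le\lambda/2$ for $L\ge L_d$. Then $H\le\lambda/2$. Below, $c$ denotes positive constants that depend on $d$ but not on $k$.

\emph{A family of monotone sets.} Use the coordinates $y_i=-\ln v_i$, which are independent standard exponentials. Let $\mathcal Z$ be the set of points $z$ such that $z_1,\ldots,z_{d-1}$ are multiples of $H$ in $[0,\lambda/(2d)]$ and $\sum_iz_i=\lambda-H$. These points are nonnegative, and their number $M$ is at least $(\lambda/(2dH))^{d-1}$. For $S\subset\mathcal Z$, define the open increasing set
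\[
E_S=\Big\{y:\sum_iy_i>\lambda\Big\}\cup\bigcup_{z\in S}\{y:y>z\}.
\]
The pieces $\{y>z\}\setminus E_\emptyset$ are disjoint, because $z_i<y_i<z_i+H$ on each of them. Each piece has probability
\[
e^{-\lambda}\int_0^H\frac{t^{d-1}e^{H-t}}{(d-1)!}\,\dd t\ge e^{-\lambda}\frac{H^d}{d!}e^{H/(d+1)},
\]
by Jensen's inequality. The set $E_\emptyset$ has probability $u_\emptyset=e^{-\lambda}\sum_{j<d}\lambda^j/j!\le e^{1-\lambda}\lambda^{d-1}$. Thus $E_S$ has probability $u_S=u_\emptyset(1+w\,\#S)$, where
\[
w\ge c\,k^dh^d(1+\eta)^{d+1}\lambda^{-(d-1)}.
\]
Using $h(1+\eta)\ge\eta$ and $\eta^{d+1}=\varepsilon^2\lambda^{d-1}$, we obtain
\begin{equation}\label{wM}
w\ge c\,k^d\varepsilon^2,\qquad w^2M\ge c\,k^{d+1}\varepsilon^2 .
\end{equation}

\emph{The corresponding copulas.} In the $v$ coordinates, $E_S$ is a set $B_S=\{v_d<r_S(v_1,\ldots,v_{d-1})\}$. The function $r_S$ is nonincreasing, takes values in $[\alpha,1]$, and has integral $u_S$. Define $r$ on $(0,1)^{d-1}$ by $r(x)=r_S(x/\alpha)$ on $(0,\alpha)^{d-1}$, and elsewhere by the constant
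\[
\frac{\alpha-\alpha^{d-1}u_S}{1-\alpha^{d-1}}\in[0,\alpha].
\]
Then $r$ is nonincreasing and has integral $\alpha$. Let $X_1,\ldots,X_{d-1}$ be independent uniforms. Given them, let $X_d$ be uniform on $(0,\alpha)$ with probability $r(X_1,\ldots,X_{d-1})$, and uniform on $(\alpha,1)$ otherwise. This defines a CIS copula. Under its conditional inverse map, the corner event is $B_S$ with the first $d-1$ coordinates multiplied by $\alpha$. Its probability is $u=\alpha^{d-1}u_S\ge e^{-L}$. The answer to any one evaluation depends on at most one of the indicators $1\{z\in S\}$.

\emph{Averaging over the family.} Include each $z$ in $S$ independently with probability $q=\min\{1/2,1/(wM)\}$. Let $U=u_S/u_\emptyset$, and rescale the estimator to $\hat U=\hat u/(\alpha^{d-1}u_\emptyset)$. Then $EU\le2$, and
\[
\sigma^2:=\Var(U)=w^2q(1-q)M\ge\min\{w^2M/4,\ w/2\}.
\]
By (\ref{wM}), we can fix $k$ so that $\sigma^2>16\varepsilon^2$.

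Suppose that the expected cost is at most $M/2$ for every $S$. Given the algorithm's internal randomness and all its answers, the indicators it has not inspected are still independent Bernoulli variables with parameter $q$. Their expected number is at least $M/2$. Hence $E(\hat U-U)^2\ge\sigma^2/2$. The assumed accuracy gives
\[
\sigma^2/2\le\varepsilon^2E[U^2]\le4\varepsilon^2+\sigma^2/4 ,
\]
that is, $\sigma^2\le16\varepsilon^2$. This is a contradiction. So for some $S$ the expected cost exceeds $M/2\ge\frac12(2dk)^{-(d-1)}N(\varepsilon,L/d)$, and (\ref{scale}) completes the proof. \hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{P2}}~~
Let $p\ge1$ and $Z_i=\Phi^{-1}(V_i)$. The first two constraints define the event $E=\{Z_1>p,\ Z_1+\sqrt3Z_2>2p\}$, and $\ln P(E)\sim-2p^2/3$ by the proof of Theorem~\ref{T3}. Write $t_\nu$ for the $t$ distribution function and put $y=t_5^{-1}(V_1)$, which is positive on $E$. The conditional quantile functions of the $t$ and Clayton copulas give
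\[
t_5^{-1}(X_3)=\frac y2+\sqrt{\frac{5+y^2}8}\;t_6^{-1}(S),\qquad S=\big[1+V_2^{-3}(V_3^{-3/4}-1)\big]^{-1/3}.
\]
There is $v_0\in(0,1)$ such that $t_6^{-1}(S)\ge\sqrt2$ whenever $Z_2>-1$ and $V_3>v_0$. On $E$, this implies $X_3\ge X_1$. Hence
\[
E\cap\{Z_2>-1,\ V_3>v_0\}\subset\{\bm V\in B\}\subset E .
\]
Given $Z_1$, the event $E$ imposes only a lower bound on $Z_2$. So $u\ge\Phi(1)(1-v_0)P(E)$, and $\ln u\sim-2p^2/3$.

Intersect each of $\{p<Z_1<p+1,\ Z_2>p\}$ and $\{Z_1>2p+2,\ |Z_2|<1\}$ with $\{v_0<V_3<(1+v_0)/2\}$. Both resulting events lie in $\{\bm V\in B\}$ and have probability at least $e^{-Cp^2}$. By (\ref{bup}) and (\ref{blow}), $\ln b_1\sim-p^2/2$ and $cp^{-2}\le b_2,b_3\le1$. Theorem~\ref{T2} gives $\ln R_o\sim p^2/6\sim\frac14\ln(1/u)$.

For the second sampler, (\ref{gap}) gives $R=|B_0\cup D|/u\le(1+2\eta)P(E)/u$, which is bounded. \hfill$\Box$

\end{document}
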